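# Private Distributed Cardinality Estimation When Corrupted Parties Leave: Cube-Root and Fourth-Root Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Protocols for private distributed cardinality estimation, such as DP-DICE, tolerate a corrupted majority of computation parties but return nothing if one of them quits. We ask how much accuracy it costs to always return an answer. There are $d$ data holders and $c$ computation parties. At least one of each is honest, and the others may collude and leave at any time. Let $m=\min(c,d)$, $\varepsilon\le1$ and $0<\delta\le\varepsilon/100$.

Suppose the answer must refer to exactly the data holders that remain. We prove that the optimal additive error under computational $(\varepsilon,\delta)$-differential privacy is $m^{1/3}/\varepsilon$, up to factors polylogarithmic in $c+d$ and $1/\delta$. If accuracy is required only when departures ignore the values exchanged, the optimal root mean square error is $m^{1/4}/\varepsilon$, up to the same factors. Standard methods give a square root. Our protocol assumes oblivious transfer and broadcast. Our lower bounds hold for any number of rounds and under any cryptographic assumption, provided the universe has at least $m/\varepsilon$ elements and the number of parties is fixed as the security parameter grows.

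We also study two relaxations. A polynomial lower bound persists if the answer may refer to an earlier round, for protocols with $\mathrm{poly}(m)$ rounds and negligible failure probability. The dependence on $m$ disappears if departed holders may be counted partially.

## 1 Introduction

Private distributed cardinality estimation (PDCE) asks for the size of the union of sets kept by different data holders (DHs), without exposing any individual record. The work is usually shared with computation parties (CPs). Neither kind of party can be forced to stay until the end, as two examples show.

**Audience Measurement.** Publishers count the distinct users reached by a campaign. A publisher that sees the result first may disconnect, and the others still need a count.

**Medical Registries.** Hospitals count the distinct patients with a diagnosis. A hospital may withdraw during the study, and its records must then be left out.

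The DP-DICE protocol of Wang et al. [1] solves PDCE with differential privacy when all CPs but one are corrupted. It ends without output if a CP aborts. Its authors propose moving to a robust framework for multiparty computation (MPC) as future work, and also mention malicious DHs.

Once corrupted DHs can collude with corrupted CPs, robustness conflicts with privacy. A party can read a noisy answer and then leave, which forces a second answer about the same honest records. One remedy is to restart with fresh noise and divide the privacy budget among the restarts. Another is to let every party add enough noise to protect the data alone. In both cases the error grows like the square root of the number of parties.

We show that the square root can be beaten, and that no MPC framework removes the polynomial loss. The table summarizes our results for $\varepsilon\le1$ and $0<\delta\le\varepsilon/100$, in the model of Section 2. Here $r$ is the number of rounds, and $\tilde O$ hides factors polylogarithmic in $c+d$ and $1/\delta$. In every row, privacy is required against adaptive departures.

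| The answer refers to | Accuracy requirement | Upper bound | Lower bound |
|---|---|---|---|
| the remaining DHs | probability $0.9$, adaptive departures | $\tilde O(m^{1/3}/\varepsilon)$ | $\Omega(m^{1/3}/\varepsilon)$ |
| the remaining DHs | root mean square, blind departures | $\tilde O(m^{1/4}/\varepsilon)$ | $\Omega(m^{1/4}/\varepsilon)$ |
| the DHs present in an announced round | negligible failure probability | $\tilde O(m^{1/3}/\varepsilon)$ | $\Omega\big(\frac1\varepsilon(\frac{m}{\log m\log rm})^{1/4}\big)$ |
| anything between the remaining DHs and all DHs | probability $0.9$, adaptive departures | $O(\sqrt{\log(1/\delta)}/\varepsilon)$ | |

Our contributions are the following.

- We give a robust protocol, *MaskTrack*, which tolerates malicious CPs and DHs, assuming oblivious transfer (Theorems 1 and 2).
- We prove that both of its exponents are optimal when the answer must refer to the remaining DHs (Theorems 4 and 5). In our attacks, corrupted parties only fall silent and simulate the protocol, so cryptography cannot prevent them. The cube-root attack takes time exponential in $m\log m$ and polynomial in the security parameter.
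- We examine which relaxations help. Announcing an earlier round leaves a polynomial cost under the conditions in the table (Theorem 6). Counting departed DHs partially removes it (Theorem 3).

## 2 Problem Formulation

### 2.1 Robust PDCE Problem

DH $j\in\{1,\dots,d\}$ holds a subset $S_j$ of a finite universe $U$. The $c$ CPs have no input. We write
$$N=c+d,\qquad m=\min(c,d),\qquad n(A)=\Big|\bigcup_{j\in A}S_j\Big|.$$
Let $A_t$ be the set of DHs that have not left in rounds $1,\dots,t$, and let $A_{\rm end}$ be this set when the protocol stops. The error of an output $y$ can be measured in three ways.

- **Exact removal.** The error is $|y-n(A_{\rm end})|$. This is our default.
- **Snapshot.** The protocol also reports one of its rounds $t\ge1$, and the error is $|y-n(A_t)|$.
- **Bracketing.** The error is the distance from $y$ to the interval $[n(A_{\rm end}),\,n(\{1,\dots,d\})]$.

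For a malicious DH in our protocols, $S_j$ is the set it commits to at the start.

### 2.2 Threat Model and Privacy Goals

The parameters $c,d,U,\varepsilon,\delta$ are fixed, and the security parameter $\kappa$ tends to infinity.

- **Assumption 1.** The network is synchronous, with private channels and broadcast. Every party broadcasts in every round, if only a dummy message. A party *leaves* when it is first silent or is caught cheating. Our lower bounds also allow any correlated randomness that is independent of the sets.
- **Assumption 2.** A nonuniform polynomial-time adversary corrupts a fixed set of parties, omitting at least one CP and one DH. Only corrupted parties leave.
- **Assumption 3.** The adversary is rushing: in each round it sees the honest messages sent to it before sending its own.

Unlike the model of [1], this model lets DHs collude and leave.

An adversary is *fail-stop* if its parties follow the protocol until they leave. Its departures are *blind* if they depend only on answers to questions of the form "would the protocol stop in this round if these parties left now?" When the stopping round is determined by the departures, blind departures are simply departures scheduled in advance.

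Subject to two targets, we minimize the error.

- **Target 1 (robustness).** Except with negligible probability, all honest parties stop in the same round, within $\mathrm{poly}(\kappa)$ time, with the same output. The estimate is an integer.
- **Target 2 (privacy [2]).** Suppose inputs $S,S'$ differ in one element of one honest DH. Every adversary that outputs a bit satisfies $P(1\mid S)\le e^\varepsilon P(1\mid S')+\delta+\mathrm{negl}(\kappa)$.

## 3 Preliminaries

### 3.1 Differential Privacy

A mechanism is $\frac12\varepsilon_0^2$-concentrated differentially private if, for neighboring inputs and every $\gamma>1$, the Rényi divergence of order $\gamma$ between its output distributions is at most $\gamma\varepsilon_0^2/2$. It is then $(\varepsilon_0^2/2+\varepsilon_0\sqrt{2\ln(1/\delta)},\delta)$-differentially private [3]. Throughout, $0<\varepsilon\le1$ and $0<\delta\le\varepsilon/100$, so it suffices to take
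$$\varepsilon_0=\varepsilon/\sqrt{8\ln(1/\delta)}.$$

We use the following known form of adaptive composition (see [4]).

**Lemma 1.** *A mechanism releases a bounded number of adaptively chosen values, each with fresh noise $\mathcal N(0,s^2)$. Suppose that, along every transcript, the squared differences between the values on two neighboring inputs sum to at most $s^2\varepsilon_0^2$. Then the mechanism is $\frac12\varepsilon_0^2$-concentrated differentially private.*

*Proof.* Let $p,p'$ be Gaussian densities with variance $s^2$ whose means differ by $a$. Then $p^\gamma p'^{1-\gamma}$ is a probability density multiplied by $\exp(\gamma(\gamma-1)a^2/(2s^2))$. Multiply over the releases and integrate. The result is at most $\exp(\gamma(\gamma-1)\varepsilon_0^2/2)$. ∎

### 3.2 MPC with Identifiable Abort

Assume oblivious transfer and broadcast. Then every efficient randomized function can be computed securely with identifiable abort against any number of static malicious corruptions [5, 6]. Such computations compose sequentially [7].

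We refer to one computation among the remaining parties as a *call*. The adversary receives its output first. Then either the call *succeeds* and everybody receives an output, or it *fails* and at least one corrupted party leaves. Any call during which a party leaves is counted as failed. Fewer than $N$ calls can fail in total. We pad calls so that their length depends only on their type and their participants.

### 3.3 Challenges

**Challenge 1: noise cannot be stored.** A trusted curator could answer after every departure with polylogarithmic error, by reusing noise as in the binary tree mechanism [8, 9]. In our model, one CP and one DH must be able to finish alone. Anything that corrupted survivors could recover is already known to the adversary.

**Challenge 2: departures can be selected.** The adversary knows the noise held by its own parties. It can remove exactly those whose noise has a chosen sign.

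## 4 Our Method

### 4.1 Overview

The *mask holders* are the CPs if $c\le d$, and the DHs otherwise. There are $m$ of them, and at least one is honest. Each keeps a mask large enough to protect the data alone.

Every call publishes the cardinality plus the sum of the remaining masks. It also publishes a very noisy measurement of that sum. Aborting after one measurement gains the adversary little, while the average of many measurements cancels most of the masks.

Suppose we restart the average whenever more than $k$ mask holders have left. There are then about $m/k$ averages, so privacy requires noise of order $\sqrt{m/k}$ in each. The masks that leave during one average contribute $k$ if they are selected adversarially, and $\sqrt k$ otherwise. Balancing these terms gives the exponents $1/3$ and $1/4$.

### 4.2 Our MaskTrack Protocol

**Parameters.** Choose an integer $1\le k\le m$, and set
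$$\ell=\lceil\log_2d\rceil+1,\quad L=N^2,\quad T=(\lfloor m/k\rfloor+2)L,\quad \alpha^2=2\ell/\varepsilon_0^2.$$
Let $\mathcal I$ be the set of dyadic subintervals of $\{1,\dots,2^{\ell-1}\}$. Each point lies in $\ell$ of them. For $a\le d$, let $\chi_a\in\{0,1\}^{\mathcal I}$ indicate the standard partition of $\{1,\dots,a\}$ into at most $\ell$ dyadic intervals.

**Setup Phase.** One call receives the sets and privately gives each mask holder $j$ an independent vector $g_j\sim\mathcal N(0,\alpha^2I)$ in $\mathbb R^{\mathcal I}$. It publishes statistically binding commitments to the sets and masks, and gives each owner the opening. This call is repeated until it succeeds. Later calls check the openings and remove any party that supplies a wrong one.

**Measurement Phase.** In the $t$-th call of this phase, let $A$ be the set of remaining DHs and $G$ the sum of the remaining masks. Let $a-1$ be the number of DHs that have left since the setup. The call publishes
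$$Y_t=n(A)+\langle\chi_a,G\rangle,\qquad W_t=G+Z_t,$$
where $Z_t\sim\mathcal N(0,T\alpha^2I)$ is fresh.

Calls are grouped into *epochs*. An epoch ends at its $L$-th successful call. If more than $k$ mask holders left during the epoch, a new epoch starts.

**Cardinality Estimation.** Otherwise the protocol stops. Let $\overline W$ be the average of $W_t$ over the successful calls of this last epoch, and take $Y$ and $a$ from its last call. The estimate is
$$y=Y-\langle\chi_a,\overline W\rangle.$$

There are at most $\lfloor m/k\rfloor+1$ epochs and fewer than $N$ failed calls. Hence the measurement phase has at most $T$ calls, and Target 1 holds.

We analyze exact real arithmetic. An implementation samples to $\kappa$ bits of precision, rounds published values to integers, and clips the estimate to $[0,|U|]$. The published values equal the rounded exact values except with negligible probability. Rounding adds at most $\ell+1$ to the error, which our bounds absorb.

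### 4.3 Protocol Security and Differential Privacy

**Theorem 1.** *Assuming oblivious transfer, MaskTrack meets Targets 1 and 2 against malicious adversaries, for every $k$.*

*Proof.* By Section 3.2, we may treat calls and commitments as ideal. Fix the adversary's coins and an honest mask holder $H$.

Give the adversary all other masks and all the vectors $g_H+Z_t$ for $t\le T$. This information is independent of the honest sets, and together with the departures it determines every $W_t$. Given this information, the coordinates of $g_H$ are independent Gaussians with known means and variance
$$s^2=\Big(\frac1{\alpha^2}+\frac{T}{T\alpha^2}\Big)^{-1}=\frac{\ell}{\varepsilon_0^2}.$$

List the DHs that leave after the setup in order of departure, breaking ties by index. Let $n_a$ be the cardinality after the first $a-1$ have left, and put $n_0=0$. For each $I=[a_1,a_2]\in\mathcal I$, give the adversary
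$$n_{a_2}-n_{a_1-1}+g_H(I)\tag{1}$$
as soon as $a\ge a_2$. Every $Y_t$ can be computed from these releases, and each release uses a new coordinate of $g_H$.

Now let $S'$ be obtained from $S$ by deleting an element $e$ from an honest DH, and fix a transcript. For $a\ge1$, the difference $n_a-n'_a$ is $1$ if no other remaining DH holds $e$, and $0$ otherwise. It is nondecreasing in $a$ and is $0$ at $a=0$, so it changes at most once.

Thus at most $\ell$ of the values (1) differ between $S$ and $S'$, each by one. Since $\ell=s^2\varepsilon_0^2$, Lemma 1 applies. ∎

### 4.4 Error Analysis

**Theorem 2.** *Assuming oblivious transfer, MaskTrack has the following exact-removal error.*

*(a) Let $k=\lceil m^{1/3}\rceil$ and $0<\beta\le1/2$. Against every malicious adversary, with probability at least $1-\beta-\mathrm{negl}(\kappa)$, the error is*
$$O\Big(\frac{m^{1/3}\log N\sqrt{\log(N/\beta)\log(1/\delta)}}{\varepsilon}\Big).$$

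*(b) Let $k=\lceil m^{1/2}\rceil$. Under blind fail-stop departures, the root mean square error is $O\big(m^{1/4}\log N\sqrt{\log(1/\delta)}/\varepsilon\big)$.*

*Proof.* Let $E$ be the set of successful calls in the last epoch. Let $J$ be the set of mask holders that leave during that epoch, so $|J|\le k$. For $j\in J$, let $w_j\in[0,1]$ be the fraction of $E$ in which $j$ took part. The masks of the survivors cancel, which gives
$$n(A_{\rm end})-y=\sum_{j\in J}w_j\langle\chi_a,g_j\rangle+\frac1L\sum_{t\in E}\langle\chi_a,Z_t\rangle.\tag{2}$$
Put $\sigma=\alpha\sqrt\ell=\sqrt2\,\ell/\varepsilon_0$. For fixed indices, $\langle\chi_a,g_j\rangle$ has variance at most $\sigma^2$, and $\langle\chi_a,Z_t\rangle$ has variance at most $T\sigma^2$.

(b) The stopping rule depends only on departures. Under blind departures, $J,E,a$ and the $w_j$ are therefore independent of the noise. The mean square of (2) is at most $\sigma^2(k+T/L)\le\sigma^2(k+m/k+2)$.

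(a) Sample all noise in advance. Consider the variables $\langle\chi_a,g_j\rangle$ for all $a$, all $j$ and all setup attempts. Consider also the sums of $\langle\chi_a,Z_t\rangle$ over every interval of call indices, for all $a$. These are $N^{O(1)}$ centered Gaussians. With probability at least $1-\beta$, each is within $\Gamma=O(\sqrt{\log(N/\beta)})$ standard deviations of zero.

On this event, the first term of (2) is at most $k\Gamma\sigma$ in absolute value. The set $E$ is an interval of at most $2L$ calls with fewer than $N$ calls deleted. So the second term is at most
$$\frac{\Gamma\sigma\sqrt T\,(\sqrt{2L}+N)}{L}\le3\Gamma\sigma\sqrt{m/k+2}.$$
Both bounds hold whatever the adversary chooses. ∎

**Removing the failure probability.** Let $\Delta$ be the bound in (a). A call that would end the protocol can adjust $Y$ so that the estimate is within $\Delta$ of $n(A)$. On the event used in the proof, no call makes an adjustment, including calls that later fail. So this change adds at most $(1+e^\varepsilon)\beta$ to $\delta$. Running with $\delta/2$ and $\beta=\delta/8$ gives error $\tilde O(m^{1/3}/\varepsilon)$ except with negligible probability. Reporting the last round makes this a snapshot protocol.

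### 4.5 Counting Departed Holders Partially

**Theorem 3.** *Assuming oblivious transfer, there is a protocol meeting Targets 1 and 2 with the following guarantee. For every $0<\beta\le1/2$ and every malicious adversary, its bracketing error is $O(\sqrt{\log(1/\beta)\log(1/\delta)}/\varepsilon)$ with probability at least $1-\beta-\mathrm{negl}(\kappa)$.*

*Proof.* Commit to the sets and take $L=N^3$. Each call publishes $n(A)$ plus fresh noise $\mathcal N(0,2L/\varepsilon_0^2)$. Output the average of the first $L$ successful calls. There are at most $2L$ calls, so Lemma 1 gives privacy.

The average of the noiseless values lies in the bracketing interval. The total noise of the successful calls differs from that of the first $L$ calls by at most $2N$ terms. The average noise of the first $L$ calls has variance $2/\varepsilon_0^2$. By a union bound over the $2L$ noise values, with probability at least $1-\beta/2$ the extra terms change the average by at most
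$$\frac{2N}{L}\cdot\frac{\sqrt{2L}}{\varepsilon_0}\sqrt{2\ln(8L/\beta)}=\frac4{\varepsilon_0}\sqrt{\frac{\ln(8N^3/\beta)}{N}}.$$
This is $O(\sqrt{\log(1/\beta)}/\varepsilon_0)$. ∎

### 4.6 Protocol Complexities

Both protocols make $O(N^3)$ calls, each of size polynomial in $N$, $|U|$ and $\kappa$. We have optimized the error and not the running time, and we have not implemented the protocols.

## 5 Lower Bounds

In this section, $m$ exceeds an absolute constant, $|U|\ge m/\varepsilon$, and the protocol meets Targets 1 and 2. Only fail-stop adversaries are used. Accuracy assumptions are required for every input and all large $\kappa$.

### 5.1 What the Adversary Can Compute

Divide the parties into $m$ *sites*, each containing at least one DH and one CP. A site leaves as a whole. Put $q=\lfloor1/\varepsilon\rfloor$, and draw $x_1,\dots,x_m$ independently and uniformly from $\{0,q\}$. One DH of site $i$ holds $x_i$ elements reserved for that site. All other sets are empty.

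A uniformly random site $H$ is honest. The adversary controls the others and tries to guess $x_H$. Applying Target 2 $q$ times gives privacy parameters $(1,e/100+o(1))$ for $x_H$. Therefore
$$P(\text{the guess is correct})\le\frac{e+e/100}{1+e}+o(1)<0.74.\tag{3}$$

Fix the inputs and all random tapes, including any correlated randomness. An execution is then determined by its schedule of departures. There are only $\mathrm{poly}(\kappa)$ schedules. After discarding a negligible set of tapes, the remaining parties therefore stop together and agree under every schedule.

For a word $v$ over $[m]$ of length at most $m-2$, define a schedule $\tau(v)$ recursively. Under the empty word nobody leaves. If $i$ occurs in $v$, then $\tau(vi)=\tau(v)$. Otherwise, $\tau(vi)$ also makes site $i$ silent from the last round of the execution under $\tau(v)$. Exactly the sites occurring in $v$ leave under $\tau(v)$.

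Let $y(v)$ be the resulting output, and define the signed error
$$z(v)=y(v)-\sum_{i\notin v}x_i.$$
The function $z$ is independent of $H$.

**Lemma 2.** *The adversary can build a word $w$ avoiding $H$, of length at most $m-2$, one letter at a time. At any point it may let the protocol end with output $y(w)$. For every prefix $v$ of its current word it knows:*

1. *the value $z(v)+x_H$;*
2. *the value $z(vHv')$ for every word $v'$ for which it is defined, at the cost of simulating the protocol.*

*Proof.* With current word $v$, the adversary follows $\tau(v)$. In each round it receives the messages of $H$ and checks whether its remaining parties would stop. When they would, it knows $y(v)$ and has not yet sent its own messages for that round. It can send them, or append a letter. This gives item 1.

Under $\tau(vHv')$, site $H$ is silent from the last round of $\tau(v)$, and all earlier rounds agree with the real execution. The adversary has the messages of $H$ from those rounds and the tapes of all other sites. This gives item 2. ∎

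Our attacks estimate $x_H$ by subtracting values of the second kind from values of the first kind.

### 5.2 Blind Departures

Let $w$ be a uniformly random word with $K$ blocks of $L$ letters, and let $w_k$ consist of its first $k$ blocks. Let $w_k^{a\to H}$ be $w_k$ with the $a$-th letter of its last block replaced by $H$. Put
$$b_k=z(w_k)-\frac1L\sum_{a=1}^Lz(w_k^{a\to H}).$$

**Lemma 3.** *Let $z$ be any random function with $\mathbb E z(v)^2\le\Delta^2$ for every word $v$ involved, and let $z,w,H$ be independent. Then $\frac1K\sum_kb_k$ has root mean square at most $2\Delta/\sqrt K+\Delta/\sqrt L$.*

*Proof.* Let $\bar b_k=\mathbb E[b_k\mid z,H,w_{k-1}]$. The variables $b_k-\bar b_k$ are martingale differences with second moments at most $4\Delta^2$. Their average has root mean square at most $2\Delta/\sqrt K$.

Now fix $z$ and $w_{k-1}$. For a uniform block $u$, let $f(u)=z(w_{k-1}u)$ and $f_a(i)=\mathbb E[f\mid u_a=i]-\mathbb Ef$. Then $\bar b_k=-\frac1L\sum_af_a(H)$. The variables $f_a(u_a)$ are projections of $f$ onto mutually orthogonal subspaces. Hence
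$$\mathbb E_H\bar b_k^2\le\frac1L\sum_a\mathbb E_Hf_a(H)^2\le\frac{\mathbb Ef^2}L.$$
Each $\bar b_k$ thus has root mean square at most $\Delta/\sqrt L$, and so does their average. ∎

**Theorem 4.** *If the root mean square exact-removal error is at most $\Delta$ under all blind departures, then $\Delta=\Omega(m^{1/4}/\varepsilon)$.*

*Proof.* Each $\tau(v)$ is produced by a blind strategy, so $\mathbb Ez(v)^2\le\Delta^2$. Take $K=L=\lfloor\sqrt m/10\rfloor$. The word $w$ avoids $H$ with probability at least $0.99$. In that case, Lemma 2 lets the adversary compute $x_H+\frac1K\sum_kb_k$.

If $\Delta\le q\sqrt L/30$, then Lemma 3 and Chebyshev's inequality give $|\frac1K\sum_kb_k|<q/2$ with probability at least $0.96$. Rounding recovers $x_H$ with probability at least $0.95$, contradicting (3). ∎

This attack uses only $\mathrm{poly}(m)$ simulations.

### 5.3 Adaptive Departures

The term $\Delta/\sqrt L$ in Lemma 3 is the systematic effect of $H$'s departure. We reduce it to $O(\Delta/L)$ by biasing the choice of the sites that leave. The difficulty is that the adversary learns how to bias only from simulations in which $H$ leaves, so its choices could reveal $H$ to the protocol. We first define a walk that does not depend on $H$, and then show that the adversary can imitate it.

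Until Theorem 5, let $z$ be any fixed function from all finite words over $[m]$ to $[-1,1]$. On $\mathbb R^m$ we use $\langle f,g\rangle=\frac1m\sum_if(i)g(i)$ and its norm $\|\cdot\|$. Let $L\ge20$ be an integer with $1000L^3\le m$.

For $s\in\mathbb R^m$ with positive and negative parts $s^+,s^-$, an *$s$-block* is the following random word. Draw $\theta_1,\theta_2$ independently and uniformly from $[0,1]$, and set
$$\lambda(i)=\frac Lm\big(1+\theta_1s^+(i)+\theta_2s^-(i)\big).$$
Take an independent Poisson number of copies of each letter $i$, with mean $\lambda(i)$, and arrange them in uniformly random order. The expected length is at most $L(1+\|s\|)$.

For words $v,u$, let $u^{a,i}$ be $u$ with $i$ inserted after its first $a$ letters. Define $b(v,u)\in[-2,2]^m$ by
$$b(v,u)(i)=z(vu)-\frac1{|u|+1}\sum_{a=0}^{|u|}z(vu^{a,i}).$$

**Lemma 4.** *(a) If $u$ is an $s$-block, then $|\mathbb E\langle s,b(v,u)\rangle|\le4/L$. (b) The Kullback–Leibler divergence between an $s$-block and an $s'$-block is at most $L\|s-s'\|^2$.*

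*Proof.* (a) Given $\lambda$, the word $u$ has probability $e^{-\sum_i\lambda(i)}\prod_a\lambda(u_a)/|u|!$. Differentiating term by term gives the Poisson form of the Margulis–Russo formula [10]:
$$\frac{\partial}{\partial\lambda(i)}\mathbb E_\lambda z(vu)=-\mathbb E_\lambda b(v,u)(i).$$
So the derivative of $\mathbb E_\lambda z(vu)$ in $\theta_1$ is $-L\,\mathbb E_\lambda\langle s^+,b(v,u)\rangle$. Integrating over $\theta_1$ and using $|z|\le1$ gives $|\mathbb E\langle s^+,b(v,u)\rangle|\le2/L$. The same argument with $\theta_2$ handles $s^-$.

(b) By convexity, it suffices to bound the divergence for common values of $\theta_1,\theta_2$. The divergence between Poisson laws with means $\lambda,\lambda'$ is at most $(\lambda-\lambda')^2/\lambda'$. Here $\lambda'(i)\ge L/m$ and $|\lambda(i)-\lambda'(i)|\le\frac Lm|s(i)-s'(i)|$. Sum over $i$. ∎

**The Reference Walk.** Put $M=L^3$ and $\Lambda=10^4L$. The walk starts at the empty word $v_0$ and takes steps $t=0,\dots,M-1$. We define its transitions, together with vectors $R_t(v),Q_t(v)\in\mathbb R^m$, by backward induction from $R_M=0$. Set
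$$Q_t(v)=\frac1m\sum_jR_{t+1}(vj).$$

- With probability $1-1/L$, step $t$ is a *single step*. It appends a uniform letter and sets $b_t=0$.
- With probability $1/L$, it is a *block step*. It appends a $(Q_t(v_t)/\Lambda)$-block $u$ and sets $b_t=b(v_t,u)$.

Finally, set $R_t(v)=\mathbb E[b_t+R_{t+1}(v_{t+1})\mid v_t=v]$. Thus $R_t(v)$ is the conditional expectation of $B_t=\sum_{t'\ge t}b_{t'}$. It depends only on the values of $z$ on words that begin with $v$.

**The $H$-Walk.** This walk is the same, except that a block step appends an $(R_{t+1}(v_tH)/\Lambda)$-block. The functions $R_t$ are still those of the reference walk.

**Lemma 5.** *Let $H$ be uniform, and let $K$ be the number of block steps of the $H$-walk. With probability at least $0.94$, the word $v_M$ avoids $H$ and has length at most $m-2$, $K$ is positive, and $|B_0(H)|/K\le6000/L$.*

*Proof.* All expectations below refer to the reference walk. We abbreviate $R_t(v_t)$ and $Q_t(v_t)$ to $R_t$ and $Q_t$.

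*Step 1: a martingale.* Let $X_t^2=\mathbb E\|B_t\|^2$ and $D_t=b_t+R_{t+1}-R_t$. The $D_t$ are martingale differences with sum $B_0-\mathbb EB_0$. Hence
$$\sum_t\mathbb E\|D_t\|^2\le X_0^2.\tag{4}$$
A single step has probability at least $1/2$, independently of $v_t$. On a single step with letter $j$, we have $D_t=R_{t+1}(v_tj)-R_t$, whose mean over $j$ is $Q_t-R_t$. Splitting the second moment into mean and variance gives
$$\mathbb E\|Q_t-R_t\|^2+\frac1m\sum_j\mathbb E\|R_{t+1}(v_tj)-Q_t\|^2\le2\,\mathbb E\|D_t\|^2.\tag{5}$$

*Step 2: the sum is small.* By the Markov property,
$$X_t^2-X_{t+1}^2=\mathbb E\|b_t\|^2+2\,\mathbb E\langle b_t,R_{t+1}\rangle.$$
Substitute $R_{t+1}=Q_t+(R_t-Q_t)+D_t-b_t$. Lemma 4(a) gives $\mathbb E\langle b_t,Q_t\rangle\le4\Lambda/L^2$, and we have $\mathbb E\|b_t\|^2\le4/L$. By Cauchy–Schwarz, (5) and $4(1+\sqrt2)<10$,
$$X_t^2-X_{t+1}^2\le\frac{8\Lambda}{L^2}+10\sqrt{\mathbb E\|D_t\|^2/L}.$$
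Sum from $t$ to $M-1$ and apply Cauchy–Schwarz with (4). This gives
$$X_t^2\le8\cdot10^4L^2+10LX_0.$$
Taking $t=0$ shows $X_0\le300L$. It follows that $X_t\le300L$ for every $t$.

*Step 3: the reference walk succeeds.* Conditioning on a single step gives $\mathbb E\|Q_t\|^2\le2X_{t+1}^2\le\Lambda^2$. So each step adds at most three letters in expectation, and $\mathbb E|v_M|\le3M\le0.003m$.

Let $H$ be uniform and independent of the walk. Markov's and Chebyshev's inequalities give
$$P(H\in v_M)\le0.003,\qquad P(|v_M|>m-2)\le0.004,$$
$$P(K<L^2/2)\le4/L^2\le0.01,\qquad P(|B_0(H)|>3000L)\le0.01.$$
The event in the lemma therefore has probability at least $0.97$ for the reference walk.

*Step 4: the two walks are close.* Compare the joint laws of $H$, the step types and the appended words. By the chain rule, Lemma 4(b), (5) and (4), the divergence of the reference law from the $H$-walk law is at most
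$$\sum_t\frac1L\cdot\frac{L}{\Lambda^2}\,\mathbb E\|Q_t-R_{t+1}(v_tH)\|^2\le\frac{2X_0^2}{\Lambda^2}\le0.0018.$$
By Pinsker's inequality, their total variation distance is at most $0.03$. ∎

**Theorem 5.** *If the exact-removal error is at most $\Delta$ with probability at least $0.9$ against every fail-stop adversary, then $\Delta=\Omega(m^{1/3}/\varepsilon)$.*

*Proof.* We may assume $\Delta>0$. Let $z$ again denote the signed error of the protocol. For $|v|\le m-2$, let $\bar z(v)$ be $z(v)/\Delta$ clipped to $[-1,1]$. For longer words put $\bar z(v)=0$. Take $L=\lfloor m^{1/3}/10\rfloor$.

The adversary runs the $H$-walk for $\bar z$. It gives up if the walk draws $H$ or exceeds length $m-2$. By Lemma 2, it knows $\bar z$ on all words that begin with $v_tH$, so it can compute $R_{t+1}(v_tH)$. After each block step it can also compute
$$\big(z(v_tu)+x_H\big)-\frac{\Delta}{|u|+1}\sum_{a=0}^{|u|}\bar z(v_tu^{a,H}).$$
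It averages these values over the block steps. If $|z|\le\Delta$ on every prefix it has built, the average equals $x_H+\Delta B_0(H)/K$.

This adversary is efficient. It uses $m^{O(m)}$ simulations, a number independent of $\kappa$. Errors are integers, so only finitely many tables $\bar z$ can occur. The walk can therefore be sampled within total variation distance $0.01$ by a circuit of constant size.

Some prefix has $|z|>\Delta$ with probability at most $0.1$. To see this, fix $H$ and the inputs. An adversary with $x_H$ hardwired could run the same walk and let the protocol end at the first such prefix, and the accuracy assumption applies to it.

If $\Delta<qL/12000$, Lemma 5 now shows that rounding the average recovers $x_H$ with probability at least $0.83-o(1)$. This contradicts (3). ∎

### 5.4 Answers About an Earlier Round

The attacks above leave in the last round, and a snapshot protocol may ignore such departures. The next attack finds an earlier round in which the answer is already available to the adversary but a departure still invalidates it.

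**Theorem 6.** *Suppose a protocol uses at most $r$ rounds for every $\kappa$. Suppose that under every fixed schedule its snapshot error is at most $\Delta$, except with negligible probability. Then*
$$\Delta=\Omega\Big(\frac1\varepsilon\Big(\frac{m}{\log m\,\log(rm)}\Big)^{1/4}\Big).$$

*Proof.* We have $\Delta\ge q/2$, since otherwise the output reveals $x_H$. Set
$$\eta=4\ln(rm),\qquad L_0=\lceil1000K\eta\rceil,\qquad L=2L_0\lceil2\ln m\rceil,$$
where $K$ is the largest integer for which $KL\le m/100$. If $K=0$, the bound $\Delta\ge q/2$ suffices. Otherwise $K=\Theta(\sqrt{m/(\eta\ln m)})$, and we prove $\Delta>q\sqrt K/100$.

A schedule assigns each site its first silent round in $\{1,\dots,r+1,\infty\}$, with at least one value $\infty$. After discarding a negligible set of tapes, every schedule has error at most $\Delta$. Fix the inputs and tapes.

*Positions and witnesses.* A *position* is a round $t_0\le r$ together with a schedule whose finite values are at most $t_0$. Let $A$ be its set of sites with value $\infty$. An *extension from $t$* assigns finite values at least $t$ to a proper subset of $A$. The position is *clean* if every extension from $t_0$ reports a round at least $t_0$. The initial position, with $t_0=1$ and no departures, is clean.

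For a word $J$, a *$t$-witness* is an extension from some $t'\in(t_0,t]$ that assigns $t'$ to every site of $A$ occurring in $J$ and reports a round before $t'$. At a clean position, two facts follow from the definitions.

- Every witness outputs an estimate for exactly $A$.
- Suppose $t>t_0$, and $J$ does not cover $A$ and has no $(t-1)$-witness. Then making the sites of $J$ in $A$ leave in round $t-1$ gives a clean position with round $t-1$.

If $J$ has a $t$-witness, let $\zeta$ be the largest signed error of one, and put $\phi_t(J)=(\zeta+\Delta)/(2\Delta)\in[0,1]$. Otherwise put $\phi_t(J)=0$.

Let $J$ have uniform letters and geometric length, with $P(|J|=p)=L_0^{-1}(1-1/L_0)^p$ for $p\ge0$. Define
$$\rho_t=P(J\text{ has a }t\text{-witness}),\qquad\nu_t=\mathbb E\phi_t(J).$$
Define $\rho_t^H,\nu_t^H$ in the same way from the word $JH$. Appending a letter can only remove witnesses. For uniform $H$, the laws of $J$ and $JH$ are at total variation distance $1/L_0$. Therefore
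$$\rho_t^H\le\rho_t,\quad\nu_t^H\le\nu_t,\quad\mathbb E_H(\rho_t-\rho_t^H)\le\frac1{L_0},\quad\mathbb E_H(\nu_t-\nu_t^H)\le\frac1{L_0}.\tag{6}$$

*A reference process.* A *stage* starts at a position and scans $t=t_0+1,\dots,r+1$. It stops at the first $t$ for which a fresh uniform number in $[0,1]$ is at most
$$h(\rho_t)=\min\{1,e^{\eta(\rho_t-1/2)}\}.$$
We will always have $|A|\ge0.99m$. Every $J$ that does not cover $A$ has an $(r+1)$-witness, so $\rho_{r+1}\ge1/2$ and the stage stops.

The *value* of the stage is $\mu=\Delta(2\nu_t/\rho_t-1)$, or zero if the position is unclean or $\rho_t=0$. A block of $L$ uniform letters then leaves in round $t-1$, which gives the next position. We run $K+1$ stages and omit the last block.

Fix the uniform numbers for each stage and each $t$ in advance. For a word $w_k$ of $k$ blocks, redefine $z(w_k)$ as the value of stage $k+1$ when these are the first $k$ blocks. Then $|z|\le\Delta$, and $z$ is independent of $H$ and of the blocks drawn.

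A stage stops with $\rho_t<1/4$ with probability at most $re^{-\eta/4}=1/m$.

We next bound the probability of losing cleanliness. At the stopping time, $\rho_{t-1}<1/2$. Since $P(|J|\le2L_0)\ge1-e^{-2}$, a uniform word of length $2L_0$ has a $(t-1)$-witness with probability below $0.58$. A block consists of $\lceil2\ln m\rceil$ independent such words, and it has a witness only if each of them does. So a clean position is followed by an unclean one with probability at most $1/m$.

*The attack.* Suppose the position is clean and $H\in A$. In round $t-1$, after receiving the messages of $H$, the adversary can simulate every candidate $t$-witness for every word containing $H$. It therefore knows $\rho_t^H$. If this is positive, it also knows $\mu^H+x_H$, where $\mu^H=\Delta(2\nu_t^H/\rho_t^H-1)$.

The adversary runs the stages with $\rho_t^H$ in place of $\rho_t$. It can also compute each $z(w_k^{a\to H})$ along its own run. Indeed, $H$ has left at the corresponding position, so cleanliness can be tested by simulation, and at a clean position no witness counts $H$. Each of these computations inspects at most $(r+2)^m$ schedules, so the attack is efficient. As before, finite-precision sampling costs at most $0.01$ in probability.

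Couple the attack and the reference process by using the same uniform numbers and blocks. By (6), the attack never stops a stage earlier. Since $1-h(\rho_t^H)/h(\rho_t)\le\eta(\rho_t-\rho_t^H)$, it misses the reference stopping time with probability at most $\eta/L_0$. Also, the event that $\rho_t\ge1/4$ and $\rho_t^H=0$ has probability at most $4/L_0$.

Together with the event that a block contains $H$, all the bad events above have total probability at most
$$(K+1)\Big(\frac2m+\frac{\eta+4}{L_0}\Big)+\frac{KL}m\le0.02.$$
Outside them, $|\mu-\mu^H|\le8\Delta\big((\nu_t-\nu_t^H)+(\rho_t-\rho_t^H)\big)$ in every stage. By (6), the right side has mean at most $16\Delta/L_0$.

The adversary averages $(\mu^H+x_H)-\frac1L\sum_az(w_k^{a\to H})$ over $k=1,\dots,K$, taking $\mu^H$ from stage $k+1$. By Lemma 3, its expected absolute error, restricted to the good event, is at most
$$\frac{16\Delta}{L_0}+\frac{2\Delta}{\sqrt K}+\frac{\Delta}{\sqrt L}\le\frac{4\Delta}{\sqrt K}.$$
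If $\Delta\le q\sqrt K/100$, Markov's inequality shows that rounding recovers $x_H$ with probability at least $0.89-o(1)$. This contradicts (3). ∎

**Remark.** All our results hold with $m=d$ when there are no CPs and the DHs compute among themselves. Each DH is then a mask holder and a site. If at least $h$ DHs are promised to be honest, grouping them into sites gives the lower bounds with $m=\lfloor d/h\rfloor$.

## 6 Related Work

**PDCE Protocols.** PSC [11], MPC-FM [12] and DP-DICE [1] estimate the size of a union using cryptography, with accuracy stated for runs that complete. Private mergeable sketches [13] need no interaction, but their noise grows as sketches are merged.

**Aggregation with Dropouts.** Chan, Shi and Song [14] gave a fault-tolerant private summation protocol whose error grows with the number of failures. Vithana et al. [15] optimize correlated Gaussian noise under dropouts and collusion. They also target the responding users, and their converse concerns one-round additive schemes with linear decoders. Jiang et al. [16] add excess noise and later remove it, assuming mild collusion. The protocol of [17] injects inputs gradually, so that departed parties count partially, as they do under bracketing. We are not aware of an earlier protocol that beats the square root with exact removal in our threat model.

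**Output Delivery without an Honest Majority.** Cleve [18] introduced attacks that simulate what would be output if the honest party stopped. Lemma 2 uses this idea. Ishai et al. [19] study output delivery in which the adversary may learn several evaluations of the function, and Cohen and Lindell [20] compare output delivery with fairness. These works do not bound the accuracy of differentially private outputs.

**Lower Bounds for Distributed Privacy.** The polynomial lower bounds for local summation [21], two-party Hamming distance [22] and local distinct counting [23] concern restricted or information-theoretic models. Generic MPC with abort avoids them. Ours apply to protocols that use it.

**Techniques.** The dyadic masks come from continual counting [8, 9]. Step 2 of Lemma 5 is inspired by the quadratic potential in Blackwell's approachability theorem [24]. We steer by the expected future sum instead of the past sum, because the adversary can simulate the future.

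## 7 Conclusion and Future Work

When only one CP and one DH are known to be honest and departed data must be removed, robust PDCE has optimal error $m^{1/3}/\varepsilon$ up to logarithmic factors. For blind departures the exponent is $1/4$. In this model, no MPC framework can make DP-DICE robust while keeping its privacy noise independent of the number of parties. Such independence is possible if departed DHs may count partially.

Several questions remain open. For snapshots, our exponents $1/4$ and $1/3$ do not match. We prove no polynomial lower bound for protocols that may announce an arbitrary superset of the survivors. We do not know whether the cube-root attack can run in time polynomial in $m$. Finally, a practical version of MaskTrack would need far fewer calls.
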